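# Instance-by-Instance Lower Bounds for Biobjective Mixed Integer Programming: How Far the Boxed Line Method Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive Boxed Line Method computes a nondominated frontier with $n$ line segments by solving $O(n)$ single-objective integer programs (IPs). We ask how many IPs an *individual* instance requires. We consider nondegenerate instances, and black-box criterion space algorithms that add neither integer variables nor no-good constraints. If each IP has a bounded number of added rows, every instance requires $\Omega(n/\alpha(n))$ IPs, where $\alpha$ is the inverse Ackermann function. This bound is tight, and one algorithm is within a constant factor of the optimum on all instances. If the number of rows is unrestricted, every instance requires $\sqrt n$ IPs, which is again tight up to a constant. In this setting, however, every deterministic algorithm exceeds the optimum by a factor $\Omega(n^{1/48})$ on some instances. A greedy algorithm loses only a factor logarithmic in the precision needed to tell the slices apart.

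**Keywords:** multiobjective, integer programming, criterion space search, instance optimality

## 1 Introduction

Solving a biobjective mixed integer linear program (BOMIP) means producing its *nondominated frontier (NDF)*, the set of all its *nondominated points (NDPs)*. Fixing the integer variables leaves a biobjective linear program, whose frontier is called a *slice*. The NDF consists of line segments taken from slices. Criterion space methods find these segments by repeated calls to a single-objective solver, so the number of IPs solved is the natural measure of their work.

The Triangle Splitting Algorithm (Boland et al. 2015) and the $\epsilon$,Tabu-Constraint Method (Soylu and Yıldız 2016) were the first such methods. Perini et al. (2020) introduced the Boxed Line Method (BLM) and gave the first bounds on the number of IPs. After initialization, the recursive BLM finds $n$ segments with at most $3n+2$ lexicographic IPs and $2n-1$ scalarized IPs. Later algorithms include those of Pecin et al. (2024) and Amorosi and De Santis (2024).

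A linear bound leaves open whether particular frontiers can be found with far fewer IPs. The BLM spends a separate IP confirming each segment of positive length, although one IP can sometimes confirm many. Ideally, an algorithm would be *instance optimal* (Fagin et al. 2003): on each instance, it would be within a constant factor of the best correct algorithm for that instance.

The closest study of this kind that we know is by Daskalakis et al. (2016). It concerns the $\epsilon$-approximation of *convex* frontiers by weighted sums, and shows that every algorithm loses a factor $\Omega(\log\log(1/\epsilon))$. For exact computation of a convex frontier, dichotomic search loses only a constant factor. We know of no corresponding results for BOMIP frontiers.

Our contributions are as follows. They concern the algorithms and the nondegenerate instances defined in Section 2, and they count only IPs.

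1. For IPs with a bounded number of added rows, such as those of the recursive BLM, every instance requires $\Omega(n/\alpha(n))$ IPs. So on no instance can the linear bound be improved by more than an inverse Ackermann factor. We give an instance optimal algorithm, and instances on which it gains this factor (Theorem 1).
2. For IPs with any number of added rows, every instance requires $\sqrt n$ IPs, and a simple algorithm uses at most $8\sqrt n$ on some instances. A greedy algorithm is always within a factor $O(\log(1/\delta))$ of the optimum, where $\delta$ measures how clearly each contributing slice shows in the NDF (Theorem 2).
3. Our main result is that these larger savings cannot always be collected. Every deterministic algorithm exceeds the optimum by a factor $\Omega(\max\{n,\log(1/\delta)\}^{1/48})$ on a sequence of instances along which this factor is unbounded (Theorem 3).

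Section 2 sets up the model. Sections 3 and 4 treat bounded and unrestricted numbers of rows. Section 5 generates the hard instances and summarizes our findings.

## 2 Definitions

A BOMIP is a problem $\min_{x\in\mathbb X}(z_1(x),z_2(x))$, where the objectives are linear and $\mathbb X$ is a nonempty, bounded mixed integer linear set. Its image $\mathcal Y=z(\mathbb X)$ is a union of convex polygons $\mathcal Y^s$, one for each feasible integer vector $s$. Points and segments count as polygons. Conversely, every nonempty finite family of polygons arises from a BOMIP (Perini et al. 2020, Section 7).

Let $N^s$ be the slice of $s$, and let $\mathcal N$ be the NDF. A slice *contributes* if it meets $\mathcal N$. The maximal segments in $N^s\cap\mathcal N$ are its *nondominated line segments (NLSs)*. They may be points or have open ends. We write $k$ for the number of contributing slices and $n$ for the total number of NLSs.

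An instance is *nondegenerate* if $\mathcal N$ is not a single point and no two NLSs have a segment as their union. This strengthens the assumption of Perini et al. that no NLS contains another.

### 2.1 The Frontier as a Function

All functions of one variable below are continuous and piecewise linear. A *piece* is a maximal segment of the graph, and "below" allows equality.

We use the coordinates $u=z_1-z_2$ and $v=z_1+z_2$, and define
$$g_s(u)=\min\{v'+|u-u'|:(u',v')\in\mathcal Y^s\},\qquad f=\min_s g_s .$$
Each $g_s$ is convex, and all slopes lie in $[-1,1]$. Only contributing slices are needed in the second minimum. The graph of $f$ is the boundary of $\mathcal Y+\mathbb R^2_+$, so $f$ and $\mathcal N$ determine each other. This is a rotated form of the value function description of Fallah et al. (2023).

Three facts follow directly:

- An NDP on the graph of $g_s$ belongs to $N^s$.
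- A segment of the graph of $f$ with slope $\pm1$ contains at most one NDP, which is an endpoint.
- On a segment of the graph with any other slope, every interior point is an NDP.

We translate the objectives, and scale them by a common factor, so that the two lexicographic minima have $u=0$ and $u=1$, and $f(0)=0$.

### 2.2 Algorithms

An algorithm learns about the instance only by solving IPs of the form
$$\min\Big\{\max_{i\in I}\,(a_i^Tz(x)-\beta_i)\ :\ a_j^Tz(x)\le\beta_j\ \ (j\in J),\ \ x\in\mathbb X\Big\},\tag{1}$$
where $I\neq\emptyset$ and all the vectors $a_i,a_j$ are nonzero and nonnegative. The *width* of the IP is $|I|+|J|$.

The solver either reports infeasibility or returns an optimal point and the label $s$ of its slice. The polygon $\mathcal Y^s$ is then given to the algorithm for free, since linear programs can find it. All other computation is also free, and arithmetic is exact. An algorithm must output the NDF of every BOMIP.

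The basic, recursive and multi-box variants of the BLM fit this model with width 3. The model excludes added integer variables, as used by Sylva and Crema (2004). It also excludes no-good constraints, but see Remark 1.

For a given instance, let $\mathrm{opt}$ be the least number of IPs solved on it by any algorithm. Let $\mathrm{opt}_b$ be the same minimum over algorithms of width at most $b$. The bounds of Sections 2–4 hold however the solver breaks ties.

Let $\theta$ be the value of (1), with $\theta=\infty$ if it is infeasible. The IP *clears* the region
$$\{y\in\mathbb R^2:\ a_i^Ty-\beta_i<\theta\ \ (i\in I),\quad a_j^Ty\le\beta_j\ \ (j\in J)\}.$$
This region is convex, closed under decreasing either objective, and disjoint from $\mathcal Y$. It therefore lies strictly below the graph of $f$. Adding a polygon that avoids the region leaves the solver's answer valid.

**Lemma 1.** *When an algorithm stops, the following hold.*

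1. *The cleared regions cover every point strictly below the graph of $f$.*
2. *If the instance is nondegenerate, every contributing slice has been returned.*

*Proof of Lemma 1.* If a point $p$ strictly below the graph is not covered, add the polygon $\{p\}$. All answers remain valid but the NDF changes, a contradiction.

For the second part, note that every contributing slice has a *private* NDP, which lies in no other slice. Indeed, by nondegeneracy, a one-point NLS lies in no other NLS, and a longer NLS meets each other NLS in at most one point. If a contributing slice has not been returned, add 1 to both objectives on its polygon. All answers remain valid, but the private NDP is no longer feasible. ■

### 2.3 Floors and Tests

A *floor* is a concave function with slopes in $[-1,1]$, given on a closed subinterval of $[0,1]$ (possibly a point). It is continued with slope $1$ to the left and slope $-1$ to the right. If $g$ has slopes in $[-1,1]$ and a floor is below $g$ on its subinterval, then it is below $g$ everywhere.

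A *cover* of $g$ is a family of floors whose maximum equals $g$ on $[0,1]$. Let $c$ be the size of a smallest cover of $f$. Such convex covers of the region under a *known* graph are studied by Browne et al. (2023) and Browne (2024).

Our algorithms share one framework. Four IPs find the two lexicographic minima. The algorithm then maintains bounds $H\le f\le F$. The function $F$ is the minimum of $g_s$ over the slices of the NDPs found so far, and initially $H=-\infty$.

To *test* a floor $h\le F$, minimize $v-h(u)$ over $\mathcal Y$. This is an IP of the form (1), and its width is the number of pieces of $h$.

- If the value is nonnegative, which is equivalent to $h\le f$, the test *passes*. We replace $H$ by $\max\{H,h\}$.
- Otherwise it *fails* and returns a point $y$. We minimize $z_1+z_2$ subject to $z(x)\le y$. The result is an NDP strictly below $h$, so it belongs to a new contributing slice. We update $F$.

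Once $H=F$ on $[0,1]$, the NDF is known. At most $k-1$ tests fail, so
$$\text{number of IPs}\ \le\ 2k+2+\text{number of passed tests}.\tag{2}$$

**Proposition 1.** *For every nondegenerate instance, $\max\{k,c\}\le\mathrm{opt}\le k+c+4$.*

*Proof of Proposition 1.* By Lemma 1, at least $k$ IPs are solved, and the upper boundaries of the cleared regions, restricted to $[0,1]$, form a cover of $f$.

For the upper bound, tailor an algorithm to the instance. After initialization, it minimizes $z_1+z_2$ subject to $z(x)\le p$ for one private NDP $p$ of each contributing slice. It then tests a smallest cover of $f$. On this instance, it ends with $H=F$. If its answers ever reveal that the instance is a different one, it switches to a general method. ■

**Remark 1.** No-good constraints can help on a particular formulation. However, adding $j$ unused binary variables repeats every polygon $2^j$ times. An algorithm that excludes only integer vectors already returned then removes no polygon during its first $2^j$ IPs. For large $j$, the lower bounds of Theorems 1 (1) and 2 (1) therefore apply to it on the padded formulation, with $n$ taken from the original.

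## 3 Methods of Bounded Width

### 3.1 The Segment Method

While $H\ne F$ on $[0,1]$, choose an open interval $U\subseteq[0,1]$ on which $H<F$ and $F$ equals an affine function $\ell$. Extend $U$ to the largest interval in $[0,1]$ on which $\ell\le F$. Test the floor given by $\ell$ on that interval. All the IPs have width at most 3.

### 3.2 Instance Generation

The next lemma produces long frontiers from few slices. A *copy* of a function is its image under a map $(u,v)\mapsto(\gamma_1u+\gamma_2,\ \gamma_3v+\gamma_4u+\gamma_5)$ with $\gamma_1,\gamma_3>0$.

**Lemma 2.** *Let $P$ be a function on $[0,1]$ with $M\ge2$ pieces. There is a nondegenerate instance with $k=2M-1$ and $n=M^2+M-1$ in which the graph of $f$ over $[0,1]$ consists of $M$ copies of $P$, joined by $M-1$ segments.*

*Proof of Lemma 2.* Scale $P$ so that its slopes lie in $(-1,1)$. Build a function $\tilde f$ from alternating blocks and links. Block $j$, for $j=1,\dots,M$, has length 1 and derivative $P'+4j$. The link between blocks $j$ and $j+1$ has length 3 and slope $4j+2$.

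Consider the chord from the right end of piece $i$ in block $j$ to the left end of piece $i$ in block $j+1$. Over its span, the integral of $\tilde f'-(4j+2)$ has a contribution in $(-3,0]$ from block $j$ and one in $[0,3)$ from block $j+1$. The span has length at least 3, so the chord has slope in $(4j+1,4j+3)$. The $i$th pieces of all blocks, joined by these chords, therefore form a convex chain.

The height of the chord above $\tilde f$ is zero at both ends. It increases strictly in block $j$, is affine on the link, and decreases strictly in block $j+1$. Since $M\ge2$, at least one of the two block portions has positive length. So the chord is strictly above $\tilde f$ except at its ends.

Take as polygons the convex hulls of the $M$ chains, together with the $M-1$ links. Rescale the axes so that the domain is $[0,1]$ and all slopes lie in $(-1,1)$. The NDF is then the whole graph, and the NLSs are exactly its pieces. ■

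### 3.3 Complexity for Bounded Width

We use two classical results. The upper envelope of $q$ segments in the plane has $O(q\alpha(q))$ pieces (Hart and Sharir 1986). For every $q$, some $q$ segments in general position have an upper envelope with $\Omega(q\alpha(q))$ pieces (Wiernik and Sharir 1988).

**Theorem 1.** *Fix $b\ge3$.*

1. *Every nondegenerate instance has $\mathrm{opt}_b=\Omega(n/\alpha(n))$, with a constant depending only on $b$.*
2. *On every nondegenerate instance, the Segment Method solves at most $(b+2)\,\mathrm{opt}_b+2$ IPs.*
3. *There are nondegenerate instances with arbitrarily large $n$ on which it solves $O(n/\alpha(n))$ IPs.*

*Proof of Theorem 1 (1).* Let $m$ be the least number of segments whose upper envelope is the graph of $f$ over $[0,1]$. The boundary of a cleared region has at most $b$ pieces, so Lemma 1 gives $m\le b\,\mathrm{opt}_b$. The number $N$ of pieces of $f$ over $[0,1]$ is $O(m\alpha(m))$. It now suffices to prove $n\le2N+1$.

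The interior of a piece with slope other than $\pm1$ is covered by its intersections with the polygons. These are relatively closed intervals, and those of positive length already cover it. If there were two or more of positive length, two would meet, contradicting nondegeneracy. So exactly one NLS of positive length lies in the piece, and it contains the interior. The remaining NLSs are distinct single points, each an endpoint of a piece. There are at most $N+1$ of them. ■

*Proof of Theorem 1 (2).* Fix $m$ segments as above, and consider a test that passes. Then $f=\ell$ on $U$, so one of the fixed segments agrees with $\ell$ on a subinterval of $U$. That segment lies on $\ell$ and below $F$, so it is contained in the tested segment. It is below $H$ after the test, and was not before.

Hence at most $m$ tests pass. Now apply (2), with $k\le\mathrm{opt}_b$ and $m\le b\,\mathrm{opt}_b$. ■

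*Proof of Theorem 1 (3).* Take the $q$ segments of Wiernik and Sharir, placed over $[0,1]$, and attach a steep descending ray to each endpoint. The resulting upper envelope $P$ is continuous. If the rays are steep enough, part of every original piece survives. So $P$ is the envelope of at most $3q$ segments and has $M=\Theta(q\alpha(q))$ pieces.

Lemma 2 gives an instance with $n=\Theta(M^2)$, $k<2M$ and $m\le3qM+M$. The method solves at most $2k+2+m=O(n/\alpha(q))$ IPs. Finally, $\alpha(n)=O(\alpha(q))$, because $n$ is polynomial in $q$. ■

## 4 Methods of Unrestricted Width

### 4.1 The Sweep Method and the Greedy Method

The *Sweep Method* starts with $a=0$. It finds the largest $a'\le1$ such that $F$ is concave on $[a,a']$, and tests this part of $F$. If the test passes, it sets $a=a'$. It repeats until $a=1$.

The *Greedy Method* works in phases $j=1,2,\dots$. Phase $j$ uses the mesh $\eta=2^{-2^j}$ and the grid $\Gamma=\eta\mathbb Z^2\cap([0,1]\times[-1,1])$. A grid point $(u,v)$ is *open* if $H(u)<v\le F(u)$. The phase has two steps.

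1. While there is an open point, test a floor $h\le F$ with as many open points below it as possible.
2. Take a smallest cover of $F$ and test its members until one fails. If none fails, stop.

Step 1 is the greedy rule for set covering (Johnson 1974). We make no claim about the time needed to choose the floors.

The *margin* $\delta$ of an instance is the largest number in $[0,\frac12]$ with the following property. For each contributing slice $s$, there is a $u\in[0,1]$ at which $g_t(u)\ge f(u)+\delta$ for all other contributing slices $t$. Private NDPs show that nondegenerate instances have $\delta>0$. The method need not know $\delta$.

### 4.2 Complexity for Unrestricted Width

**Theorem 2.**

1. *Every nondegenerate instance has $n\le kc$, and hence $\mathrm{opt}\ge\sqrt n$.*
2. *There are nondegenerate instances with arbitrarily large $n$ on which the Sweep Method solves at most $8\sqrt n$ IPs.*
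3. *On every nondegenerate instance, the Greedy Method solves at most*
$$2k+2+16c\log_2(2/\delta)\ \le\ 18\log_2(2/\delta)\cdot\mathrm{opt}$$
*IPs.*

*Proof of Theorem 2 (1).* Fix a contributing slice $s$, and let $h$ belong to a smallest cover of $f$. The function $g_s-h$ is convex and nonnegative, so its zeros form an interval, possibly empty. On that interval $g_s=f=h$, and this function is both convex and concave, hence affine.

By Section 2.1, the NDPs over the interval form at most one segment, which lies in $N^s$. As $h$ varies, these segments cover $N^s\cap\mathcal N$. Thus $s$ has at most $c$ NLSs, and $n\le kc$. Proposition 1 gives $\mathrm{opt}\ge\max\{k,c\}\ge\sqrt n$. ■

*Proof of Theorem 2 (2).* Let $\nu$ be the number of points of $(0,1)$ at which the slope of $f$ increases. When two consecutive tests pass, their intervals meet at such a point. Failures divide the passed tests into at most $k$ runs, so at most $k+\nu$ tests pass.

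Apply Lemma 2 to a concave $P$. Then $k=2M-1$ and $\nu=2(M-1)$. By (2), the method solves at most $8M-3\le8\sqrt n$ IPs. ■

*Proof of Theorem 2 (3).* In Step 1, let $\rho$ be the number of open points below $f$. A failed test does not change $\rho$. Some floor in a smallest cover of $f$ has at least $\rho/c$ open points below it, and this floor is a candidate because $f\le F$.

A floor that passes is below $f$, so it reduces $\rho$ by at least $\rho/c$. It also reduces $\rho$ by at least 1, since any single open point defines a candidate. As $|\Gamma|\le\eta^{-3}$, at most $c\ln|\Gamma|+1\le3c\,2^j$ tests pass in Step 1.

In Step 2, at most $c$ tests pass. Otherwise more than $c$ members of the cover would be below $f$. Replacing them by a smallest cover of $f$ would give a smaller cover of $F$. Thus at most $4c\,2^j$ tests pass in phase $j$.

After Step 1, at each grid abscissa, the highest grid point below $F$ is also below $H\le f$. So $F-f<\eta$ there. The slopes of $F-f$ lie in $[-2,2]$, so $F-f<2\eta$ on $[0,1]$. If $2\eta\le\delta$, every contributing slice has been found. Then $F=f$, and Step 2 stops.

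The last phase therefore has $2^j<2\log_2(2/\delta)$. Summing over the phases and using (2) gives the first bound. The second follows from Proposition 1 and $\log_2(2/\delta)\ge2$. ■

## 5 Generating Hard Instances

Theorem 1 (2) might suggest that the logarithmic factor in Theorem 2 (3) can be removed. We now show that no factor polylogarithmic in $n$ can replace it.

**Theorem 3.** *For every deterministic algorithm, of any width, and every $d\ge1$, there is a nondegenerate instance with*
$$\mathrm{opt}=O(312^d),\qquad n=O(864^d),\qquad\log(1/\delta)=O(864^d),$$
*on which, for some valid solver answers, the algorithm solves more than $360^d$ IPs. The constants are absolute. In particular, the algorithm solves $\Omega(\max\{n,\log(1/\delta)\}^{1/48})\cdot\mathrm{opt}$ IPs.*

The idea is to treat parts of the frontier as jobs of unknown length, as in nonclairvoyant scheduling (Motwani et al. 1994). Convexity limits which jobs one IP can advance together. An adversary lengthens a job by inserting slices where nothing has been cleared. One arrangement of eight jobs forces a constant factor loss, and nesting it multiplies the losses.

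### 5.1 Patterns

A *pattern* starts from a function $P$ on $[0,1]$ that is zero at both ends, negative in between, and has slopes in $[-\frac12,\frac12]$. It has a number $0<\lambda\le\frac14$ and disjoint intervals $[t_i,t_i+\lambda]$, numbered from left to right, each in the interior of a piece. Let $p_i$ be the slope of that piece.

Write $R=[0,1]\times[-1,0]$. *Cell* $i$ is the parallelogram $\phi_i(R)\subset R$, where
$$\phi_i(u,v)=\big(t_i+\lambda u,\ P(t_i+\lambda u)+\lambda^2v\big).$$
The cells must carry a partial order $\prec$ with two properties.

- **(P1)** If distinct cells $i$ and $j$ are incomparable, every segment from one to the other has a point strictly above the graph of $P$.
- **(P2)** If $i\prec j$, then $i<j$. Every segment from the right side of cell $i$ to the left side of cell $j$ is below $P$, passes below all cells in between, and has slope in $[p_j+\lambda,\ p_i-\lambda]$.

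The *size* of a pattern is its number of pieces plus its number of cells. We use two patterns, the first with an integer parameter $w\ge3$.

**Example 1 (the bowl).** *There is a convex pattern with $w+1$ pieces and $w+1$ pairwise incomparable cells, in which $\lambda=1/(4(w+1))$.*

*Proof of Example 1.* Put $r=w+1$. Let $P$ interpolate $u(u-1)/2$ at the multiples of $1/r$, and let $t_i$ be the midpoint of the $i$th interval. The slope increases by $1/r$ at each breakpoint.

Take points on the tops of cells $i<j$. Their horizontal distances from the breakpoint $i/r$ satisfy $\ell_1\ge1/(4r)$ and $\ell_2\ge1/(2r)$. At that breakpoint, their chord exceeds $P$ by at least
$$\frac1r\cdot\frac{\ell_1\ell_2}{\ell_1+\ell_2}\ \ge\ \frac1{6r^2}\ >\ \lambda^2 .$$
Cells have height $\lambda^2$, so (P1) holds. ■

**Example 2 (the mask).** *There is a pattern with eight cells whose maximal antichains are*
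$$\{1,2\},\ \{3,4,5,6\},\ \{7,8\}\qquad\text{and}\qquad\{1,3\},\ \{2,4\},\ \{5,7\},\ \{6,8\}.\tag{3}$$

The first three antichains partition the cells, so a chain has at most three elements. The last four also partition the cells, so every chain misses one of them. The incomparability graph is the smallest *eye mask*, a known obstruction to strong perfection; see Chudnovsky and Dibek (2019). We need to realize it with a frontier.

*Proof of Example 2.* Let $\mu_1,\dots,\mu_8$ be $-12,-10,-4,-2,2,4,10,12$. Let $q$ range over $\{0,\pm3,\pm11\}$, and define
$$G(u)=\min\Big\{\min_i\,(\mu_i^2-2\mu_iu),\ \ \min_q\,(32|u-q|-q^2-8)\Big\}.$$
The first terms are tangents to the parabola $v=-u^2$. The others are V-shaped notches. Since $|\mu_i-q|\ge1$ and $|\mu_i+q|\le23$, every notch is strictly above the parabola at every $\mu_i$. So $G$ equals the $i$th tangent near $\mu_i$.

For $i<j$, consider the chord of the parabola from $\mu_i$ to $\mu_j$. At $q\in(\mu_i,\mu_j)$, it lies $(q-\mu_i)(\mu_j-q)$ below the parabola. If this product is less than 8, the chord is strictly above $G$ at $q$. This occurs exactly in the following cases.

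| $q$ | $-11$ | $-3$ | $0$ | $3$ | $11$ |
|---|---|---|---|---|---|
| pairs $ij$ | 12, 13 | 24, 34, 35, 36 | 45 | 36, 46, 56, 57 | 68, 78 |

Put $i\prec j$ for the remaining pairs, which are
$$14,\ 15,\ 16,\ 17,\ 18,\ 23,\ 25,\ 26,\ 27,\ 28,\ 37,\ 38,\ 47,\ 48,\ 58,\ 67.$$
This relation is transitive, and its maximal antichains are those in (3).

For each of these pairs, the product exceeds 8 at every $q\in(\mu_i,\mu_j)$. The chord is therefore strictly below every notch, as one checks at its ends and at the tip of the notch. So it is strictly below $G$ on $(\mu_i,\mu_j)$. Its slope is strictly between the slopes of the two tangents.

Since $G\le4$, the function $G-5$ is negative. Restrict it to $[-13,13]$ and join it linearly to zero at $\pm14$. Rescale the axes to obtain $P$, and let $t_i$ be the image of $\mu_i$.

As $\lambda\to0$, each cell shrinks to the point $(t_i,P(t_i))$. The strict inequalities above, taken at the finitely many breakpoints and intermediate points $t_l$, persist for small $\lambda$. So do those between the slopes. They give (P1) and (P2). ■

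### 5.2 Trees of Patterns

We regard $R$ as the root cell. To *graft* a pattern into an unoccupied cell is to map it there by the affine map that takes $R$ to that cell. This creates new, smaller cells. A finite sequence of grafts gives a *tree* $T$.

Define a function $f_T$ and a *weight* $W(T)$ recursively. Both are zero for the empty tree. Otherwise, let the root pattern be $P$, of size $\pi$, with the tree $T_i$ in cell $i$. Then $f_T=P$ outside the cell intervals, and
$$f_T(t_i+\lambda u)=P(t_i+\lambda u)+\lambda^2f_{T_i}(u)\quad(0\le u\le1),\qquad W(T)=\pi+\max_{Q\text{ antichain}}\sum_{i\in Q}W(T_i).$$
By induction, the slopes of $f_T$ lie in $[-\frac23,\frac23]$. Also by induction, inserting a tree $T'$ into an unoccupied cell raises the weight by at most $W(T')$.

A nonempty tree defines a BOMIP. Each grafted bowl gives one polygon, the convex hull of its graph. Each piece of a grafted mask is a polygon of its own. The polygons of a graft lie inside the cell that received it.

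**Lemma 3.** *The instance of a tree $T$ with $K\ge1$ grafts is nondegenerate, and $f=f_T$ on $[0,1]$. Moreover,*
$$k=O(K),\qquad n=O(Kw),\qquad c\le W(T),\qquad\log(1/\delta)=O(K\log w).$$

*Proof of Lemma 3.* The polygons lie on or above the graph of $f_T$, and they cover it. Its slopes are in $(-1,1)$, so this graph is the NDF. Each grafted pattern stays on the graph except over the interiors of its occupied cell intervals. The slope changes at the ends of those intervals. The NLSs are therefore exactly the pieces of $f_T$. This gives nondegeneracy and the bounds on $k$ and $n$.

We bound $c$ by induction. Like Browne et al. (2023), we use the theorem of Dilworth (1950): a finite poset splits into as many chains as its largest antichain has elements.

For each nonempty $T_i$, take a smallest cover of $f_{T_i}$. Each of its floors touches $f_{T_i}$ at some $u_0$, where $f_{T_i}(u_0)\ge-\min\{u_0,1-u_0\}$. The graph of the floor over $[0,1]$ therefore lies in $R$. Its image under $\phi_i$ is a concave arc that crosses cell $i$, with slopes in $[p_i-\lambda,p_i+\lambda]$.

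Order these arcs as their cells are ordered, with arcs in the same cell incomparable. They split into at most $\max_Q\sum_{i\in Q}W(T_i)$ chains. Join consecutive arcs of each chain by segments. By (P2), the result is concave and below $f_T$, so it is a floor. The graph outside the occupied cells consists of at most $\pi$ segments, each a floor. Hence $c\le W(T)$.

For the margin, fix a slice and work first in the coordinates of its pattern. Choose a point of the slice with $|P|=\Omega(1/w)$, at horizontal distance $\Omega(1/w)$ from all cell intervals and all ends of pieces. In the bowl, $u=1/(4(w+1))$ will do. The mask is fixed, so each of its pieces has such a point.

The graft scales horizontal distances by some $\Lambda\ge w^{-O(K)}$ and vertical distances by $\Lambda^2$. Let $u$ be the resulting abscissa, and let $t$ be another slice. There are two cases.

- If the horizontal range of $t$ contains $u$, then $t$ comes from an ancestor graft. At $u$, it lies on or above the top of the cell, so $g_t(u)-f(u)=\Omega(\Lambda^2/w)$.
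- Otherwise, its range is at distance $\Omega(\Lambda/w)$ from $u$. The slopes of $f$ on $[0,1]$ lie in $[-\frac23,\frac23]$, so $g_t(u)-f(u)$ is at least a third of this distance.

Thus $\delta\ge w^{-O(K)}$. ■

### 5.3 The Adversary

The adversary maintains a tree, and answers each IP correctly for the current instance. An IP *touches* a cell if its cleared region meets the cell. A cell is *fresh* if it is unoccupied and no IP has touched it. Between IPs, the adversary may graft into fresh cells. Three observations govern the game.

- Grafting into a fresh cell keeps all earlier answers valid, and the new cells are fresh.
- The cells of one graft that a single IP touches form a chain. This follows from (P1), because the cleared region is convex and lies below the grafted pattern.
- The algorithm cannot stop while a fresh cell exists, by Lemma 1 (1).

Let $\pi_0$ be the size of the mask. Define $A_d=120^dw$ and
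$$K_0=1,\quad K_{d+1}=288K_d+1,\qquad\qquad W_0=2(w+1),\quad W_{d+1}=104W_d+\pi_0 .$$

**Lemma 4.** *For each $d\ge0$, there is a strategy $\Sigma_d$ that starts in any fresh cell $\sigma$, grafts only inside $\sigma$, and has two properties.*

1. *As long as at most $A_d$ IPs have touched $\sigma$, there is a fresh cell inside $\sigma$.*
2. *The tree built in $\sigma$ always has at most $K_d$ grafts and weight at most $W_d$.*

*Proof of Lemma 4.* The strategy $\Sigma_0$ grafts a bowl. Each IP touches at most one of its $w+1$ cells, so both properties hold.

Suppose $\Sigma_d$ is defined. To *sustain* a fresh cell $\tau$, start a run of $\Sigma_d$ in it. Whenever the starting cell of the current run has been touched $A_d$ times, end that run and start another in a fresh cell that it leaves. A sustained cell always contains a fresh cell. After $x$ IPs have touched $\tau$, at most $x/A_d+1$ runs have been started. Each run adds at most $K_d$ grafts and weight $W_d$ to the tree in $\tau$.

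The strategy $\Sigma_{d+1}$ grafts a mask into $\sigma$ and proceeds in two stages.

*Stage 1.* Sustain all eight cells until $80A_d$ IPs have touched $\sigma$. Let $x_i$ be the number of these IPs that touched cell $i$. Each IP touches a chain, which has at most three cells. Hence
$$\sum_{i\in Q}x_i\le80A_d\ \ \text{for every antichain }Q,\qquad\qquad\sum_{i=1}^8x_i\le240A_d .$$
One of the last four antichains in (3), say $Q^*$, therefore has $\sum_{i\in Q^*}x_i\le60A_d$.

*Stage 2.* Make no more grafts in the six cells outside $Q^*$. Sustain each cell of $Q^*$ until it has been touched $20A_d$ more times, and then stop grafting in it.

No IP touches both cells of $Q^*$. During the next $40A_d$ touches of $\sigma$, one of them is touched at most $20A_d$ times, so it still contains a fresh cell. This proves property 1, since $80A_d+40A_d=A_{d+1}$.

Let $r_i$ be the number of runs started in cell $i$. Then $r_i\le x_i/A_d+1$ for $i\notin Q^*$, and $r_i\le x_i/A_d+21$ for $i\in Q^*$. Thus
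$$\sum_{i\in Q^*}r_i\le60+42=102 .$$
Any other antichain $Q$ has at most four cells. It contains at most one cell of $Q^*$, because $Q^*$ is maximal. Thus
$$\sum_{i\in Q}r_i\le80+4+20=104 .$$
Finally, $\sum_ir_i\le240+8+40=288$. The same bounds on the numbers of runs hold if play ends during Stage 1. Property 2 follows. ■

### 5.4 Complexity on the Generated Instances

*Proof of Theorem 3.* Take $w=3^d$, and start $\Sigma_d$ in the root cell before the first IP. By Lemma 4, a fresh cell exists as long as at most $A_d=360^d$ IPs have been solved, so the algorithm cannot stop. After these IPs, fix the tree.

All answers given are valid for the instance of this tree. The algorithm is deterministic, so with these answers it solves more than $360^d$ IPs on that instance.

The recurrences give $K_d=O(288^d)$ and $W_d=O(104^dw)=O(312^d)$. By Lemma 3 and Proposition 1,
$$\mathrm{opt}\le k+c+4=O(312^d).$$
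Both $n$ and $\log(1/\delta)$ are $O(K_dw)=O(864^d)$. The last claim follows because $360/312>1.153>864^{1/48}$. ■

To summarize, within the model of Section 2, the largest possible saving over the linear bound on a nondegenerate instance is a factor $\Theta(\alpha(n))$ for bounded width and $\Theta(\sqrt n)$ for unrestricted width. In the first case, one algorithm obtains the available saving on every instance, up to a constant. In the second, no deterministic algorithm does. The best achievable ratio to $\mathrm{opt}$ has an exponent between $1/48$ and $1/2$ in $n$, and between $1/48$ and $1$ in $\log(1/\delta)$. We have not determined these exponents, and Theorem 3 does not cover randomized algorithms.
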